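# Tight Training-Time Bounds of Gradient Descent for Non-Convex Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned metric is usually passed to a nearest neighbor (NN) classifier, so one sample both determines the metric and supplies the neighbors. We study how the generalization gap of this procedure depends on training time. For Neighbourhood Components Analysis (NCA) with $n$ examples, $Q$ parameters and $T$ steps of gradient descent (GD), the worst-case gap is $\sqrt{\min\{T,Q,n\}/n}$ up to logarithmic factors. The upper bound holds for every bounded distribution and every initialization, at all times simultaneously. The lower bound is attained by GD itself on square matrices. We also prove that $T$ steps can raise the test error by at most about $T/n$, and that this is tight. For deep embeddings with smooth activations and fixed depth, we obtain a bound that is polynomial in the training time and polylogarithmic in the width. Finally, we give a dimension-free square-root bound for the prototype method SMILE, whose previous guarantee was exponential in $T$ and linear in $Q$.

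## 1 Introduction

The accuracy of an NN classifier depends on its distance, and metric learning fits that distance to data. NCA [12] is the standard non-convex example. It minimizes the leave-one-out error of a stochastic NN rule over a linear embedding, and the same objective is used with deep embeddings [20].

Dong et al. [11] asked how the training time of GD affects generalization in non-convex metric learning. They showed that the learned parameter concentrates in a ball and applied uniform convergence inside that ball. Their result leaves three issues open:

- With a constant learning rate, the bound grows exponentially in $T$. It therefore covers only $O(\ln n)$ steps in general.
- The bound is proportional to the number of parameters $Q$.
- It concerns parametric classifiers, and does not cover a classifier whose neighbors are the training examples.

The last issue is the hardest. One example can be the nearest neighbor of all the others, so replacing it can change the training error by a constant. Treating the numerator and denominator of the NCA objective separately costs a factor exponential in the size of the metric.

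This paper resolves these issues and determines the dependence on training time for NCA. There are four contributions.

1. The gap of NCA after $T$ steps is $\tilde O(\sqrt{\min\{T,Q\}/n})$. Moreover, at least half of the decrease in training error is also a decrease in test error, up to $\tilde O(T/n)$ (Theorem 2). A margin bound for the ordinary NN rule follows (Corollary 1).

2. Both rates are attained by GD, up to logarithmic factors (Theorem 3). In the worst case, one iteration costs as much as one parameter.

3. For deep embeddings with smooth activations, the gap is at most $\mathrm{poly}(T)\ln^2(nd)/\sqrt n$, where $d$ is the width. The weights need not stay in a regime where the network is close to its linearization (Theorem 4).

4. For SMILE, the method proposed in [11], we remove both the exponential dependence on $T$ and the dependence on dimension (Theorem 5).

The upper bounds for neighbor rules rest on a transfer theorem, which turns covering numbers of pairwise distances into bounds for the classifier (Theorem 1).

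### 1.1 Related work

**Generalization of GD.** For smooth Lipschitz losses and constant learning rates, stability gives an expected gap of $O(T/n)$ in the convex case and an exponential bound in the non-convex case [14]. Later non-convex results use decaying learning rates [18], weak convexity [19], or Hessian traces along the trajectory [8]. These analyses require an objective that averages independent per-example losses, which the NCA objective does not. We follow the two-step plan of [11], localization followed by uniform convergence, but do not require the parameter to concentrate.

**Generalization of metric learning.** Most bounds concern a pairwise loss or a classifier from a fixed class [7, 15, 22]. The survey [6] describes the link between a learned metric and its classifier as largely open. A recent bound for the stochastic NN rule [21] uses an independent validation sample and depends on the number of parameters.

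**Error estimates for neighbor rules.** For a fixed metric, Devroye and Wagner [10] proved an exponential inequality for the leave-one-out error, with a dimension-dependent constant. Bax et al. [5] obtained dimension-free bounds for a different estimate by averaging over withheld subsets, and asked for an extension to metric selection. Lemma 1 also starts from withheld subsets. The optimal inequalities for uniformly stable algorithms [17] need small worst-case sensitivities, which neighbor rules lack.

**Networks near their initialization.** The bounds in [13] use Frobenius norms of the weights, and those in [4] use a $(2,1)$-norm distance to the initialization. At standard initializations, neither is controlled by the training time independently of the width. The Frobenius distance is controlled in this way. For that distance, [9] gives a sample complexity linear in the width, and [16] gives a width-free bound for one smooth hidden layer. Our covering arguments build on the perceptron method of [23] and on matrix multiplicative weights, as used for learning quantum states [1, 2].

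## 2 Preliminaries

### 2.1 Notation

Let $z^n=(z_1,\dots,z_n)$, $n\ge3$, be i.i.d. examples $z_i=(x_i,y_i)$ with $x_i\in\mathbb R^d$. Let $z^{-i}$ be the sample without $z_i$. The number of classes is arbitrary. Outside Section 4, instances are scaled so that $\|x\|\le1/2$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The letters $C,c$ denote positive universal constants, and $C_k$ depends only on $k$. The notation $\tilde O$ hides logarithmic factors. Suprema are assumed measurable.

A *score* is a real function $\rho(z,z')$ of two examples. A symmetric matrix $M$ defines the score $\rho_M(z,z')=(x-x')^\top M(x-x')$.

### 2.2 Definitions

**Definition 1.** Given a finite list $A$ of examples, the *stochastic NN rule* copies the label of $z_j\in A$ with probability proportional to $e^{-\rho(z,z_j)}$. Its loss at $z=(x,y)$ is
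$$\ell_\rho(A,z)=\frac{\sum_{z_j\in A}e^{-\rho(z,z_j)}\,\mathbb 1[y_j\ne y]}{\sum_{z_j\in A}e^{-\rho(z,z_j)}},\qquad \ell_\rho(\emptyset,z)=0 .$$
The *training error*, *test error* and *generalization gap* are
$$R_n(\rho)=\frac1n\sum_i\ell_\rho(z^{-i},z_i),\qquad R(\rho)=\mathbb E_{z'}\,\ell_\rho(z^n,z'),\qquad G(\rho)=R(\rho)-R_n(\rho).$$

Thus $R_n$ is the NCA objective, and $R$ is the error of the classifier that uses the training sample as its neighbors.

**Definition 2.** A function $u(A,z)$ is *$\kappa$-deletion-stable* if, for all $A$ and $z$,
$$|u(A,z)|\le\kappa\qquad\text{and}\qquad\sum_{z_j\in A}|u(A,z)-u(A\setminus z_j,z)|\le\kappa .$$

**Definition 3.** The *entropy* $H(\mathcal P,\epsilon)$ of a class $\mathcal P$ of scores is the least $H$ with the following property. For any $2n$ examples, the arrays $(\rho(z_a,z_b))_{a,b\le2n}$, $\rho\in\mathcal P$, are covered by at most $e^H$ balls of radius $\epsilon$ in the maximum norm. The centers may be arbitrary arrays.

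## 3 Generalization of neighbor rules trained by gradient descent

We first treat a fixed score, then a class of scores, and then the classes reached by GD. Proofs are in Appendix B.

### 3.1 Concentration of the leave-one-out error

**Lemma 1.** Let $z_1,\dots,z_n$ be independent, not necessarily identically distributed, and let $z_i'$ be an independent copy of $z_i$. Let $u$ be $\kappa$-deletion-stable, and put $g_i=u(z^{-i},z_i)-\mathbb E_{z_i'}u(z^{-i},z_i')$. Then for every real $\lambda$,
$$\mathbb E\exp\Big(\lambda\sum_ig_i\Big)\le\exp(80\,n\kappa^2\lambda^2).$$

**Lemma 2.** Every $\ell_\rho$ is $1$-deletion-stable. If $|\rho-\rho'|\le\epsilon$ everywhere, then $\ell_\rho-\ell_{\rho'}$ is $3\epsilon$-deletion-stable.

The second statement does not depend on the size of $\rho$. This is why the bounds below have no exponential factor.

### 3.2 Transfer theorem

**Theorem 1 (Transfer theorem).** Let $\mathcal P$ be a class of scores and let $\delta\in(0,1)$.

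(a) If $H(\mathcal P,\epsilon)\le V/\epsilon^2$ for $0<\epsilon\le1$, then with probability at least $1-\delta$,
$$\sup_{\rho\in\mathcal P}|G(\rho)|\le C\,\frac{\sqrt V\ln n+\sqrt{\ln(e/\delta)}}{\sqrt n}.$$

(b) Suppose $|\rho-\rho_0|\le B$ for all $\rho\in\mathcal P$, and $H(\mathcal P,\epsilon)\le V/\epsilon^2$ for $0<\epsilon\le B$. Then with probability at least $1-\delta$,
$$\sup_{\rho\in\mathcal P}|G(\rho)-G(\rho_0)|\le C\,\frac{\sqrt V\ln n+B\sqrt{\ln(e/\delta)}}{\sqrt n}+\frac2n .$$

### 3.3 Mahalanobis metrics

#### 3.3.1 Settings

NCA learns $L\in\mathbb R^{r\times d}$, so $Q=rd$. We write $R_n(L)$, $R(L)$ and $G(L)$ for the values at $\rho_M$ with $M=L^\top L$. From any fixed $L_0$, GD computes
$$L_{t+1}=L_t-\alpha_t\nabla R_n(L_t),\qquad 0\le\alpha_t\le\frac1{9(1+\|L_t\|^2)}.\tag{1}$$
The Hessian of $R_n$ at $L$ has norm at most $1+4\|L\|^2$, so (1) is the usual inverse-smoothness condition up to a constant. The learning rates may depend on the data. Put
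$$M_t=L_t^\top L_t,\qquad \Delta_T=R_n(L_0)-R_n(L_T).$$

#### 3.3.2 Localization of the learned metric

**Lemma 3.** For every sample and every $T$, we have $0\le\Delta_T\le1$ and $\|M_T-M_0\|_F^2\le2T\Delta_T$.

#### 3.3.3 Entropy of the reachable set

**Lemma 4.** Let $\mathcal P_B=\{\rho_{L^\top L}:\|L^\top L-M_0\|_F\le B\}$. For all $\epsilon>0$,
$$H(\mathcal P_B,\epsilon)\le B^2\epsilon^{-2}\ln(8n^2+1).$$
For $\epsilon\le1$, we also have $H(\mathcal P_B,\epsilon)\le4Q\,\epsilon^{-2}\ln(1+4B)$.

#### 3.3.4 Application of the transfer theorem

**Theorem 2.** Let $\Lambda=\ln^3n+\ln(e/\delta)$. With probability at least $1-\delta$, the iterates (1) satisfy, for all $T\ge1$,
$$|G(L_T)|\le C\sqrt{\frac{\min\{T,Q\}\ln^3(nT)+\ln(e/\delta)}{n}},\tag{2}$$
$$R(L_T)\le R(L_0)-\frac{\Delta_T}2+\frac{C\,T\Lambda}{n}.\tag{3}$$

Since the bounds hold at all times, they apply to any data-dependent stopping rule. They do not depend on the initialization, and they remain informative for $n/\mathrm{polylog}(n)$ steps in every dimension.

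The ordinary NN rule inherits a margin bound. Let $R^{\rm NN}(L)$ be its test error, with ties broken arbitrarily. Let $R_n^\gamma(L)$ be the fraction of indices $i$ for which
$$\min_{j:\,y_j\ne y_i}\|L(x_i-x_j)\|^2<\gamma+\min_{j\ne i:\,y_j=y_i}\|L(x_i-x_j)\|^2,$$
where $\min\emptyset=\infty$.

**Corollary 1.** Fix $\gamma\in(0,1]$. With probability at least $1-\delta$, for all $T\ge1$,
$$R^{\rm NN}(L_T)\le R_n^\gamma(L_T)+C\sqrt{\frac{T\gamma^{-2}\ln^5n+\ln(e/\delta)}n}.$$

#### 3.3.5 Tightness

**Theorem 3.** Let $n\ge C$, $r=d\ge\log_2n$ and $T\ge C\ln^2n$. Run (1) with the largest permitted learning rates from $L_0=sI$. There are two finitely supported binary classification problems such that, for all sufficiently large $s$,
$$\mathbb E\,G(L_T)\ge c\sqrt{\frac{\min\{T,Q,n\}}{n\ln^3n}}\qquad\text{on the first problem,}\tag{4}$$
$$\mathbb E\,[R(L_T)-R(L_0)]\ge c\,\frac{\min\{T,Q,n\}}{n\ln^2n}\qquad\text{on the second.}\tag{5}$$

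Taking $s$ large amounts to starting from the identity on widely spread data. The upper bounds are uniform in $s$. Hence (4) matches (2) together with $|G|\le1$, and (5) matches (3) when $T\le\min\{Q,n\}$.

Compared with the rate $T/n$ for convex losses, the worst-case rate for NCA is its square root. Inequality (5) shows that continued training can harm the classifier itself. In the construction for (4), sampling noise decides the signs of many entries of $M_T$, and GD amplifies these entries to constant size. The metric therefore need not concentrate, even while the gap is small.

### 3.4 Deep embeddings

Consider a network with $k$ layers and its score,
$$\phi_w(x)=W_k\,\sigma(W_{k-1}\cdots\sigma(W_1x)),\qquad \rho_w(z,z')=\|\phi_w(x)-\phi_w(x')\|^2 .$$
All layer dimensions are at most $d$. The activation is differentiable, acts coordinatewise, and has the form $\sigma(a)=a\,\omega(a)$ with $|\omega|\le1$ and $\omega$ 1-Lipschitz. This includes tanh, GELU and SiLU.

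Fix initial weights with $\|W_l^0\|\le s$. For independent $N(0,1/d)$ entries, $s=3$ suffices with high probability when $d$ is large.

**Lemma 5.** Let $\mathcal P_B^{\rm deep}=\{\rho_w:\|W_l-W_l^0\|_F\le B\text{ for all }l\}$ and $b=1+s+B$. Then
$$H(\mathcal P_B^{\rm deep},\epsilon)\le C_k\,b^{4k^2}\epsilon^{-2}\ln^2(nd).$$

The proof has two ideas. First, knowing the pre-activations in the maximum norm determines the diagonal matrices of gates $\omega(\cdot)$ in operator norm. Second, once the gates are fixed, a product of weight perturbations is a bilinear form between its odd and even factors, and this form has bounded operator norm.

**Theorem 4.** With probability at least $1-\delta$, the following holds for every run $w_{t+1}=w_t-\alpha_t\nabla R_n(w_t)$ from the initial weights whose learning rates $\alpha_t\ge0$ satisfy
$$R_n(w_{t+1})\le R_n(w_t)-\tfrac{\alpha_t}2\|\nabla R_n(w_t)\|^2.\tag{6}$$
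For all $T$,
$$|G(w_T)|\le C_k\Big(1+s^2+\sum_{t<T}\alpha_t\Big)^{k^2}\frac{\ln^2(nd)}{\sqrt n}+C\sqrt{\frac{\ln(e/\delta)}n}.$$

Condition (6) is the test used in backtracking line search. For fixed depth, bounded $s$ and bounded learning rates, the gap vanishes for $n^{\Omega(1)}$ steps, even when the width is any fixed power of $n$.

## 4 Application to SMILE

SMILE [11] learns $w=(L,r_1,\dots,r_m)$, where the $r_j$ are representative instances with fixed labels $s_j\in\{\pm1\}$. For $\|x\|\le1$ and $y\in\{\pm1\}$, its classifier and objective are
$$h_w(x)=\sum_{j=1}^ms_je^{-\|Lx-r_j\|^2},\qquad \frac1n\sum_il(y_ih_w(x_i))+\lambda\|w\|^2 .$$
Here $\|w\|$ is the Euclidean norm of all parameters. The loss satisfies $0\le l(a)\le1+|a|$ and $|l'|\le1$, and $l'$ is $\frac12$-Lipschitz.

**Theorem 5.** Run $T$ steps of GD from a fixed $w_0$ with learning rate $\alpha\le1/(5m^2+2\lambda)$. Set
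$$B=\sqrt{2\alpha T(1+m)}\ \text{ if }\lambda=0,\qquad B=m\min\{2\alpha T,1/\lambda\}\ \text{ if }\lambda>0 .$$
With probability at least $1-\delta$,
$$\mathbb E_{z}\,l(yh_{w_T}(x))-\frac1n\sum_il(y_ih_{w_T}(x_i))\le\frac{4mB}{\sqrt n}+(1+m)\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

Without regularization, the first term is at most $4\sqrt{mT/n}$. With regularization, it is at most $4m^2/(\lambda\sqrt n)$ for every $T$. Neither expression involves the dimension.

## 5 Conclusion

Up to logarithmic factors, $T$ steps of GD on NCA have a worst-case gap of $\sqrt{T/n}$ and can raise the test error by $T/n$, until $T$ reaches the number of parameters or of examples. A polynomial dependence on training time persists for smooth deep embeddings.

These results do not assert that GD finds a globally optimal metric. The lower bounds use a large initial scale. The exponent $k^2$ in Theorem 4 is not claimed to be optimal, and that theorem does not cover ReLU activations.

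## Broader Impact

This work is theoretical. It may help practitioners choose training budgets for distance-based classifiers, although its constants are not optimized for numerical certification.

# Appendix

## A Standard facts

We use the Chernoff, Efron–Stein and Paley–Zygmund inequalities (see [3]), and the following facts.

**(F1)** Suppose $\mathbb Ee^{\lambda X_i}\le e^{\lambda^2v^2}$ for all real $\lambda$ and $i\le N$. Then $\max_i|X_i|$ has $L_p$ norm at most $Cv\sqrt{\ln N+p}$ for $p\ge1$.

**(F2)** A ball of radius $B$ in a $D$-dimensional normed space has an internal $\epsilon$-net of size at most $(1+2B/\epsilon)^D$. It also contains at least $2^D$ points at mutual distance at least $B/2$.

**(F3)** (Golden–Thompson.) For symmetric matrices, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.

**(F4)** (Contraction [24, Lemma 5].) Let $\varepsilon_i$ be independent uniform signs and let $\varphi_i$ be 1-Lipschitz. For any functions $f_0,f_1,\dots,f_n$,
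$$\mathbb E\sup_v\Big[f_0(v)+\sum_i\varepsilon_i\varphi_i(f_i(v))\Big]\le\mathbb E\sup_v\Big[f_0(v)+\sum_i\varepsilon_if_i(v)\Big].$$

**(F5)** For a class of functions with values in $[0,b]$, with probability at least $1-\delta$,
$$\sup_f\Big[\mathbb Ef-\frac1n\sum_if(z_i)\Big]\le\frac2n\,\mathbb E\sup_f\sum_i\varepsilon_if(z_i)+b\sqrt{\frac{\ln(1/\delta)}{2n}} .$$

## B Proofs of theorems and lemmas

### B.1 Proof of Lemma 1

By rescaling and changing the sign of $u$, assume $\kappa=1/4$ and $\lambda\ge0$. We must prove the bound $e^{5n\lambda^2}$. Since $|g_i|\le1/2$, it is trivial for $\lambda>1/3$. Let $\lambda\le1/3$ and $q=3\lambda/2\le1/2$.

**(1) Random deletion.** Obtain $A'$ from $A$ by deleting its elements independently, with probabilities $q_j\le q$. We claim
$$\mathbb E|u(A',z)-u(A,z)|\le q/2.\tag{7}$$
Delete element $j$ at an exponential time of rate $-\ln(1-q_j)\le2q$. The list at time 1 has the law of $A'$. At every time, Definition 2 bounds the expected rate of absolute change of $u$ by $2q\kappa=q/2$. Integrating over $[0,1]$ gives (7).

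**(2) Withheld subsets.** For $i\in J\subseteq[n]$, let $z^{-J}$ be the sample without the examples in $J$, and put
$$g_i^J=u(z^{-J},z_i)-\mathbb E_{z_i'}u(z^{-J},z_i').$$
Given $z^{-J}$, these variables are independent and centered. Hence $\mathbb E\prod_{i\in J}(1+g_i^J)=1$. Let $J$ contain each index independently with probability $\lambda$. Then
$$Z=\mathbb E_J\prod_{i\in J}(1+g_i^J)\qquad\text{satisfies}\qquad\mathbb EZ=1 .$$

**(3) Change of measure.** Fix the sample. Let $\pi$ be the law under which $J$ contains each $i$ independently with probability $q_i=\lambda(1+g_i)/(1+\lambda g_i)\le q$. Since $1-q_i=(1-\lambda)/(1+\lambda g_i)$,
$$Z=\prod_i(1+\lambda g_i)\cdot\mathbb E_{J\sim\pi}\prod_{i\in J}\frac{1+g_i^J}{1+g_i}.$$
By (7), $\mathbb E_\pi[\,|g_i^J-g_i|\mid i\in J]\le q$. The function $\ln(1+a)$ is 2-Lipschitz on $[-\frac12,\frac12]$. Jensen's inequality therefore bounds the last expectation below by $e^{-2nq^2}$.

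Also $\ln(1+\lambda g_i)\ge\lambda g_i-\lambda^2/4$. Thus $Z\ge\exp(\lambda\sum_ig_i-5n\lambda^2)$, and taking expectations finishes the proof. □

### B.2 Proof of Lemma 2

Fix $A$ and $z$. Let $p_j$ be the probabilities in Definition 1, and put $e_j=\mathbb 1[y_j\ne y]$. If $|A|\ge2$, then $p=(1-p_j)p'+p_j\delta_j$, where $p'$ is the distribution after deleting $z_j$. So this deletion changes $\ell_\rho=\mathbb E_pe$ by at most $p_j$. The same is true when $|A|=1$. Summing over $j$ proves the first claim.

For the second, put $f_j=(\rho'-\rho)(z,z_j)$. Let $p$ now correspond to the score $\rho_t=\rho+t(\rho'-\rho)$. Then
$$\frac{d\ell_{\rho_t}}{dt}=-\operatorname{Cov}_p(e,f),\qquad \frac{d^2\ell_{\rho_t}}{dt^2}=\mathbb E_p\big[(e-\mathbb E_pe)(f-\mathbb E_pf)^2\big].\tag{8}$$
These have absolute value at most $\epsilon/2$ and $\epsilon^2$, respectively. For $|A|\ge2$,
$$\operatorname{Cov}_p(e,f)=(1-p_j)\operatorname{Cov}_{p'}(e,f)+p_j(1-p_j)(e_j-\mathbb E_{p'}e)(f_j-\mathbb E_{p'}f).$$
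So deleting $z_j$ changes the covariance by at most $p_j(\epsilon/2+2\epsilon)$. For $|A|\le1$ the derivative is zero. Sum over $j$ and integrate over $t\in[0,1]$. □

### B.3 Proof of Theorem 1

**(1) Symmetrization.** Let $z_1',\dots,z_n'$ be an independent sample, and set
$$Y_\rho=\frac1n\sum_i\big[\ell_\rho(z^{-i},z_i')-\ell_\rho(z^{-i},z_i)\big].$$
By Lemma 2, $|G(\rho)-\mathbb E[Y_\rho\mid z^n]|\le1/n$. Put $p=\ln(e/\delta)$. By Jensen's and Markov's inequalities, it suffices to bound the $L_p$ norm of $\sup|Y_\rho|$ for (a), and of $\sup|Y_\rho-Y_{\rho_0}|$ for (b).

Generate the two samples by drawing $n$ pairs of examples and tossing a fair coin to decide which member of each pair is $z_i$. Condition on the $2n$ examples, regarded as distinct objects. Then $Y_\rho$ is defined for every $2n\times2n$ array $\rho$.

The $z_i$ are now independent and uniform on their pairs. For any $u$, in the notation of Lemma 1,
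$$u(z^{-i},z_i')-u(z^{-i},z_i)=-2g_i,$$
where $z_i'$ on the left is the other member of the pair. Lemmas 1 and 2 give two consequences:

- $Y_\rho$ satisfies the hypothesis of (F1) with $v=C/\sqrt n$.
- If $\|\rho-\rho'\|_\infty\le\epsilon$, then $Y_\rho-Y_{\rho'}$ satisfies it with $v=C\epsilon/\sqrt n$. Also $|Y_\rho-Y_{\rho'}|\le6\epsilon$.

**(2) Chaining.** Take $B=1$ in case (a). Let $\epsilon_j=B2^{-j}$ for $0\le j\le K=\lceil\log_2n\rceil$. Let $\pi_j\rho$ be a center within $\epsilon_j$ of $\rho$ in a minimal cover. In case (b), take $\pi_0\rho=\rho_0$.

There are at most $\exp(2V/\epsilon_j^2)$ pairs $(\pi_j\rho,\pi_{j-1}\rho)$, each at distance at most $3\epsilon_j$. By (F1), the largest increment at level $j$ has $L_p$ norm at most $C(\sqrt V+\epsilon_j\sqrt p)/\sqrt n$. The remainder $|Y_\rho-Y_{\pi_K\rho}|$ is at most $6B/n$. Summing over $j$ proves (b).

For (a), add $\max_\rho|Y_{\pi_0\rho}|$, whose $L_p$ norm is at most $C\sqrt{(V+p)/n}$. All estimates are uniform in the $2n$ examples. □

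### B.4 Proof of Lemma 3

Write $\Phi(M)=R_n(\rho_M)$, and let $\Gamma$ be its gradient, a symmetric matrix. Since $|\rho_E|\le\|E\|$ for symmetric $E$, (8) gives $\|\Gamma\|\le1/2$ and
$$\Phi(M+E)\le\Phi(M)+\langle\Gamma,E\rangle+\tfrac12\|E\|_F^2 .$$
The chain rule and (8) also give the Hessian bound stated after (1).

Consider one step from $L$, with gradient $U=2L\Gamma$. Then $\|U\|\le\|L\|$, and $M$ changes by
$$E=-\alpha(L^\top U+U^\top L)+\alpha^2U^\top U.$$
Therefore
$$\langle\Gamma,E\rangle\le-\alpha(1-\alpha/2)\|U\|_F^2,\qquad\|E\|_F\le3\alpha\|L\|\,\|U\|_F .$$
By (1), the training error decreases by at least
$$\alpha\|U\|_F^2\Big(1-\frac\alpha2-\frac92\alpha\|L\|^2\Big)\ge\frac\alpha2\|U\|_F^2\ge\frac12\|E\|_F^2 .$$
Sum over the steps and apply the Cauchy–Schwarz inequality. Finally, $\Delta_T\le1$ because $R_n\in[0,1]$. □

### B.5 Proof of Lemma 4

Put $E=L^\top L-M_0$. We must approximate $\langle E,uu^\top\rangle$ for at most $4n^2$ vectors $u$, each of norm at most 1.

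Start from $X=0$. While $|\langle E-X,uu^\top\rangle|>\epsilon$ for some $u$, add $\pm\epsilon uu^\top$ to $X$, using the sign of that inner product. Each update lowers $\|E-X\|_F^2$ by at least $\epsilon^2$, so there are at most $B^2/\epsilon^2$ updates. At each stage there are at most $8n^2+1$ options, including stopping. The possible final arrays $\rho_{M_0+X}$ form the first cover.

For the second bound, $E$ has rank at most $2r$. Write $E=XY^\top$ with $X,Y\in\mathbb R^{d\times2r}$, $\|X\|\le1$ and $\|Y\|\le B$. Approximate $X$ within $\epsilon/(2B)$ and $Y$ within $\epsilon/2$ in operator norm. By (F2), the entropy is at most $4Q\ln(1+4B/\epsilon)$. For $\epsilon\le1$, this is at most $4Q\epsilon^{-2}\ln(1+4B)$. □

### B.6 Proofs of Theorem 2 and Corollary 1

By Lemma 3, $\rho_{M_T}\in\mathcal P_{\sqrt{2T}}$. Apply Theorem 1(a) and Lemma 4 with failure probability $\delta/(4T^2)$. A union bound over $T$ gives (2).

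Next apply Theorem 1(b) with $V=B^2\ln(8n^2+1)$ and $B=2^j/\sqrt n$, for $0\le j\le\lceil\log_2n\rceil$. With probability at least $1-\delta/2$, every $L$ satisfies
$$|G(L)-G(L_0)|\le C\big(\|L^\top L-M_0\|_F+n^{-1/2}\big)\sqrt{\Lambda/n}.$$
For distances above $\sqrt n$, this holds trivially because $|G|\le1$. Lemma 3 now gives
$$R(L_T)-R(L_0)\le-\Delta_T+C\sqrt{T\Delta_T\Lambda/n}+C\Lambda/n .$$
The middle term is at most $\Delta_T/2+C'T\Lambda/n$, which proves (3).

For the corollary, use the scores
$$\tilde\rho(z,z')=\beta\big(\rho_M(z,z')+\tfrac\gamma2\mathbb 1[y=y']\big),\qquad\beta=4\gamma^{-1}\ln n .$$
If the NN rule errs at $z$, each correctly labeled neighbor has at most $n^{-2}$ times the weight of the nearest neighbor. Hence $\ell_{\tilde\rho}\ge1-1/n$. If $i$ is not counted in $R_n^\gamma$, the same reasoning gives $\ell_{\tilde\rho}(z^{-i},z_i)\le1/n$. Thus
$$R^{\rm NN}\le R_n^\gamma+G(\tilde\rho)+2/n.$$
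Apply Theorem 1(a) with $V=2T\beta^2\ln(8n^2+1)$ and failure probability $\delta2^{-T}$, and take a union bound over $T$. □

### B.7 Proof of Theorem 3

Let $\psi(a)=1/(1+e^{-a})$, and let $\chi$ be the projection onto $[-\frac12,\frac12]$. Choose $c_0>0$ with
$$\psi'(a)\ge c_0\ \text{ for }|a|\le\tfrac72,\qquad|\psi''(a)|\ge c_0\ \text{ for }\tfrac12\le|a|\le\tfrac72 .$$

**(1) The distributions.** For a sufficiently large constant $C_1$, set
$$\nu=300\ln n,\qquad N=\Big\lfloor\min\Big\{\frac T{C_1\ln^2n},\binom d2,\frac n{20000\nu}\Big\}\Big\rfloor,\qquad K=\Big\lfloor\frac n{20\nu N}\Big\rfloor .$$
Then $N\ge1$, $N\ge c\min\{T,Q,n\}/\ln^2n$ and $K\ge1000$. The number $\mu=NK/n$ lies between $1/(40\nu)$ and $1/(20\nu)$.

By (F2), the ball of radius $1/4$ contains $NK+1$ centers at mutual distance at least $1/8$. One carries a *filler* atom with label $+1$. Divide the others, called *sites*, into $N$ groups of $K$. Give each group its own unordered pair of coordinates, written $(u,v)$ with $u<v$. With $h=1/64$, the site with center $o$ carries:

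- two *anchors* $o\pm he_u$, with labels $\pm1$;
- two *queries* $o+b\frac h2e_v$, of types $b=\pm1$, each with label $+1$ and mass $1/(2n)$.

In the first problem, the positive anchor has mass $\nu/n$ and the negative anchor has mass $8\nu/n$. In the second problem these masses are exchanged. The filler has the remaining mass $p_0\ge1/2$.

Let $\mathcal E$ be the event that every anchor count is within 20% of its mean. By Chernoff's inequality, with probability at least $1-n^{-2}$, the event $\mathcal E$ holds and the filler occurs at least twice. Call such samples *regular*.

Let $\theta_j$ be the logarithm of the ratio of the negative to the positive anchor count at site $j$. On $\mathcal E$, we have $\theta_j\in[1,3]$ in the first problem and $\theta_j\in[-3,-1]$ in the second.

**(2) The limit $s\to\infty$.** Write $M=s^2I+E$. For a fixed sample, each loss and its gradient in $E$ converge locally uniformly as $s\to\infty$. In the limit, only the neighbors at minimal Euclidean distance remain in Definition 1. Let $\Phi_\infty(E)$ be the limiting training error.

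The GD update is $M\mapsto(I-2\alpha\Gamma)M(I-2\alpha\Gamma)$, and $\alpha s^2\to1/9$ when $E$ stays bounded. By induction on $t\le T$, the matrices $E_t$ converge to the iterates of
$$E\mapsto E-\tfrac49\nabla\Phi_\infty(E),\qquad E_0=0 .$$
There are finitely many samples, so expectations converge too. It suffices to prove (4) and (5) in the limit.

Call a site *active* if it contains exactly one training query, and write $b_j$ for the type of that query. Call a site *vacant* if it contains none. On a regular sample, anchors and fillers have zero limiting loss. So does a query with another training query at its site, because the two query locations are closer to each other than to the anchors.

Any remaining query of type $b$ at site $j$ has loss $\psi(\theta_j-bm)$, where $m=h^2(E_{uv}+E_{vu})$. The groups therefore evolve separately. In each group,
$$m_{t+1}=m_t+\frac\eta n\,F(m_t),\qquad F(m)=\sum_{j\text{ active}}b_j\psi'(\theta_j-b_jm),\qquad m_0=0,\tag{9}$$
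with $\eta=8h^4/9$. We use these formulas throughout $\mathcal E$, and set both errors to zero outside $\mathcal E$. This changes the expectations in (4) and (5) by $O(n^{-2})$.

The update map in (9) is increasing, since $|F'|\le n$. So $m_t$ moves monotonically in the direction of $\xi=F(0)$.

**(3) A favorable event.** In a given group, the numbers of active and of vacant sites each have mean at least $K/3$. Resampling one example changes either number by at most 2, and does so with probability at most $2K/n$. By the Efron–Stein inequality, each variance is at most $4K$. Thus both numbers are at least $K/6$ with probability at least $1-288/K>0.7$.

Given the anchor counts and the numbers of queries at the sites, the $b_j$ are independent uniform signs. The Paley–Zygmund inequality then shows that $\xi^2$ is at least half of its conditional mean with probability at least $1/12$. Hence the following event $\mathcal F$ has probability at least $1/20$:
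$$\mathcal E\text{ holds},\qquad\text{both numbers are at least }K/6,\qquad|\xi|\ge c_0\sqrt{K/12}.$$

**(4) Amplification in the first problem.** On $\mathcal F$, we have $F'(m)\ge c_0K/6$ for $|m|\le1/2$. So, while $|m_t|\le1/2$,
$$|m_{t+1}|\ge\Big(1+\frac{\eta c_0K}{6n}\Big)|m_t|,\qquad\text{and}\qquad|m_1|\ge c/n .$$
Since $n/K\le40\nu N$, the iterate reaches absolute value $1/2$ within $C_1N\ln^2n\le T$ steps. By monotonicity,
$$\xi\chi(m_T)\ge0\ \text{ on }\mathcal E,\qquad\xi\chi(m_T)=|\xi|/2\ \text{ on }\mathcal F.\tag{10}$$

**(5) The gap in the first problem.** Fix a site $j$. Let $m^0$, $m^+$ and $m^-$ be the values of $m_T$ when its term in (9) is absent, has type $+1$, or has type $-1$, respectively. These values depend only on the anchors and on the queries at other sites. The three update maps are increasing and pointwise ordered, so $m^-\le m^0\le m^+$. Define
$$f_j=\frac{\mathbb 1_{\mathcal E}}2\sum_{b=\pm1}\psi(\theta_j-bm^0),\qquad\hat f_j=\frac{\mathbb 1_{\mathcal E}}2\sum_{b=\pm1}\psi(\theta_j-bm^b).$$
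Site $j$ contributes $\frac1n\mathbb E[\mathbb 1_{\rm vacant}f_j]$ to the expected test error. It contributes $\frac1n\mathbb E[\mathbb 1_{\rm active}\hat f_j]$ to the expected training error.

Let $n_0$ be the filler count. Replacing the single query at $j$ by a filler in the multinomial formula gives
$$\mathbb E[\mathbb 1_{\rm active}f_j]=\mathbb E\Big[\mathbb 1_{\rm vacant}\frac{n_0}{np_0}f_j\Big].$$
We have $\mathbb E|n_0/(np_0)-1|\le n^{-1/2}$. So replacing "vacant" by "active" in all the test contributions costs at most $\mu/\sqrt n$.

On $\mathcal E$, the ordering of the three values and the bound $\psi'\le1$ give
$$f_j-\hat f_j\ge\frac{c_0}2\big(\chi(m^+)-\chi(m^-)\big)\ge c_0\psi'(\theta_j)\,\mathbb E_{b}\big[b\,\chi(m^b)\big],$$
where $b$ is a uniform sign. Sum over the active sites of each group and use (10). This yields
$$\mathbb E\,G(L_T)\ge\frac{c_0}n\sum_{\rm groups}\mathbb E\big[\mathbb 1_{\mathcal E}\,\xi\chi(m_T)\big]-\frac\mu{\sqrt n}-O(n^{-2})\ge c\sqrt{\frac{\mu N}n}-\frac\mu{\sqrt n}-O(n^{-2}).$$
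Since $\mu$ is of order $1/\ln n$, the first term dominates for large $n$. This proves (4).

**(6) The second problem.** For $\theta\in[-3,-1]$, consider
$$\bar\psi(m)=\tfrac12[\psi(\theta+m)+\psi(\theta-m)].$$
This function is even. It is nondecreasing for $m\ge0$, because $|\theta+m|\le|\theta-m|$ and $\psi'$ is even and decreasing on $[0,\infty)$. Also $\bar\psi''\ge c_0$ on $[-\frac12,\frac12]$. Hence $\bar\psi(m)-\bar\psi(0)\ge\frac{c_0}2\chi(m)^2$. On $\mathcal E$, every vacant site therefore raises the test error by at least $c_0\chi(m_T)^2/(2n)$.

Since $|F'|\le K$, each step increases $|m_t|$ by at least $\eta|\xi|/(2n)$ while $|m_t|\le|\xi|/(2K)$. Our choice of $N$ ensures $T\ge n/(\eta K)$. So on $\mathcal F$ we have $|m_T|\ge|\xi|/(2K)\ge c/\sqrt K$, and there are at least $K/6$ vacant sites.

Each group thus contributes at least $c/n$ in expectation. The total is at least $cN/n-O(n^{-2})$, which proves (5). □

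### B.8 Proof of Lemma 5

Pad all matrices with zeros to size $d\times d$.

**(1) Density matrices.** Let $K_1,\dots,K_m$ be symmetric $D\times D$ matrices of norm at most 1. Consider the vectors $(\operatorname{tr}K_i\Xi)_{i\le m}$, where $\Xi\succeq0$ and $\operatorname{tr}\Xi=1$. We claim that they have an $\epsilon$-cover in the maximum norm with log-size at most
$$4\epsilon^{-2}\ln D\,\ln(2m+1).$$
This is the argument of [1, 2], which we include for completeness.

Assume $\epsilon<1$, since otherwise one center suffices. Start from $X=0$ and put $\Xi_X=e^X/\operatorname{tr}e^X$. While $|\operatorname{tr}K_i(\Xi-\Xi_X)|>\epsilon$ for some $i$, add $\pm\frac\epsilon2K_i$ to $X$, using the sign of that trace.

The potential $\ln\operatorname{tr}e^X-\operatorname{tr}X\Xi$ is nonnegative and starts at $\ln D$. By (F3) and the inequality $e^a\le1+a+a^2$ for $|a|\le1$, each update lowers it by at least $\epsilon^2/2-\epsilon^2/4$. Counting the update sequences proves the claim.

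**(2) Matrix products.** A *probe* consists of vectors $u,v$ and matrices $P_1,\dots,P_{j-1}$, all of norm at most 1. For matrices with $\|E_i\|_F\le1$, consider
$$u^\top E_jP_{j-1}\cdots P_1E_1v=\sum_{a,c}u_{a_j}v_{c_1}\prod_{i\le j}E_i[a_i,c_i]\prod_{i<j}P_i[c_{i+1},a_i].\tag{11}$$
Put $\zeta=\bigotimes_{i\text{ odd}}\operatorname{vec}E_i$ and $\zeta'=\bigotimes_{i\text{ even}}\operatorname{vec}E_i$, where an empty product is 1. Both have norm at most 1.

Each $P_i$ joins one index of $\zeta$ to one index of $\zeta'$. Each of $u,v$ acts on one remaining index. So (11) equals $\zeta^\top K\zeta'$, where $K$ depends only on the probe. Up to permutations of rows and columns, $K$ is a Kronecker product of $u$, $v$ and the $P_i$, some of them transposed. In particular, $\|K\|\le1$.

Now
$$\zeta^\top K\zeta'=\operatorname{tr}\left[\begin{pmatrix}0&K\\K^\top&0\end{pmatrix}\Xi\right],\qquad\Xi=\frac12\begin{pmatrix}\zeta\\\zeta'\end{pmatrix}\begin{pmatrix}\zeta\\\zeta'\end{pmatrix}^{\!\top}.$$
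The matrix $\Xi$ does not depend on the probe and has trace at most 1. Append one diagonal entry to make its trace 1. Step (1) then applies with $D\le(2d)^{j+1}$.

Next let each factor in (11) have the form $W_i^0+E_i$, where $W_i^0$ is fixed, $\|W_i^0\|\le b$ and $\|E_i\|_F\le b$. Expand the product into $2^j$ terms, and absorb each $W_i^0/b$ into the probe. Every nonconstant term is $b^j$ times an expression of type (11), of length at most $j$. Cover each such expression with accuracy $\epsilon/(2b)^j$. For $m$ probes, this gives an $\epsilon$-cover of the full products with log-size at most
$$C_j\,b^{2j}\epsilon^{-2}\ln(2d)\ln(2m+1).\tag{12}$$
The bound remains valid when some factors are repeated or transposed.

**(3) Covering the layers.** Fix $2n$ instances. The pre-activations satisfy
$$a_1=W_1x,\qquad a_{l+1}=W_{l+1}D_la_l,\qquad D_l=\operatorname{diag}\omega(a_l),$$
and $\phi_w=a_k$. Put $\beta=16kb^{2k}$ and $\epsilon_l=\epsilon\beta^{l-k}$. For $l<k$, we successively choose approximations with $\|\tilde a_l(x)-a_l(x)\|_\infty\le\epsilon_l$ at all $2n$ instances.

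Suppose the approximations before layer $l$ have been chosen. Define
$$\tilde D_i=\operatorname{diag}\omega(\tilde a_i),\qquad\hat a_l=W_l\tilde D_{l-1}\cdots\tilde D_1W_1x .$$
We have $\|D_i\|,\|\tilde D_i\|\le1$, $\|D_i-\tilde D_i\|\le\epsilon_i$ and $\|W_i\|\le b$. Replacing the gates one at a time gives
$$\|\hat a_l-a_l\|\le kb^k\epsilon_{l-1}\le\epsilon_l/2 .$$
For fixed earlier approximations, the $2nd$ coordinates of $\hat a_l$ are products of the kind covered by (12). Cover them with accuracy $\epsilon_l/2$, and take the resulting center as $\tilde a_l$. The logarithm of the number of choices at this stage is at most
$$C_kb^{2l}\beta^{2(k-l)}\epsilon^{-2}\ln^2(nd)\le C_k'\,b^{4k^2}\epsilon^{-2}\ln^2(nd).$$

**(4) Covering the distances.** Both $a_k$ and $\hat a_k$ have norm at most $b^k$. Replacing $a_k$ by $\hat a_k$ therefore changes a squared distance by at most $8kb^{2k}\epsilon_{k-1}=\epsilon/2$.

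The resulting squared distance is a signed sum of four inner products of the form $\langle\hat a_k(x),\hat a_k(x')\rangle$. Each is a product with $2k$ weight factors. Cover all $4n^2$ inner products with accuracy $\epsilon/8$, using (12). Adding the logarithms of the numbers of choices over all stages proves the lemma. □

### B.9 Proof of Theorem 4

By (6), the Cauchy–Schwarz inequality and $R_n\in[0,1]$,
$$\|w_T-w_0\|^2\le\Big(\sum_{t<T}\alpha_t\Big)\sum_{t<T}\alpha_t\|\nabla R_n(w_t)\|^2\le2\sum_{t<T}\alpha_t .$$
For each integer $B\ge1$, apply Theorem 1(a) and Lemma 5 to $\mathcal P_B^{\rm deep}$ with failure probability $\delta2^{-B}$. On the intersection of these events, use the least such $B$ that is at least $\|w_T-w_0\|$. The extra confidence term $C\sqrt{B/n}$ is absorbed into the first term of the bound. □

### B.10 Proof of Theorem 5

**(1) Localization.** The function $e^{-\|v\|^2}$ has gradient norm at most 1 and Hessian norm at most 2. The linear map $w\mapsto Lx-r_j$ has norm at most $\sqrt2$. Each loss is therefore $\sqrt2m$-Lipschitz in $w$, and its gradient is Lipschitz with constant $m^2+4m\le5m^2$. Its values lie in $[0,1+m]$.

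If $\lambda=0$, the steps satisfy the sufficient decrease condition (6) for this objective. The argument of B.9 gives $\|w_T-w_0\|\le B$.

If $\lambda>0$, unrolling the update gives
$$\|w_T-(1-2\alpha\lambda)^Tw_0\|\le\sqrt2\,m\alpha\sum_{t<T}(1-2\alpha\lambda)^t\le B .$$
In both cases, $w_T$ lies in a ball of radius $B$ with a deterministic center.

**(2) Complexity of the ball.** Write $Lx-r_j=(W^0+E)\tilde x$, where $\tilde x=(x,1)$, $W^0$ is fixed and $\|E\|_F\le B$. For a standard Gaussian vector $g$, we have $\|v\|=\sqrt{\pi/2}\,\mathbb E|\langle g,v\rangle|$ and $\mathbb E\|E^\top g\|^2\le B^2$. Hence, for every $\kappa>0$,
$$\sqrt{\tfrac2\pi}\;\mathbb E_\varepsilon\sup_E\sum_i\varepsilon_i\|(W^0+E)\tilde x_i\|\le\kappa B^2+\mathbb E_{g,\varepsilon}\sup_v\Big[\sum_i\varepsilon_i\big|\langle g,W^0\tilde x_i\rangle+\langle v,\tilde x_i\rangle\big|-\kappa\|v\|^2\Big].$$
By (F4), the last expectation is at most $\mathbb E\|\sum_i\varepsilon_i\tilde x_i\|^2/(4\kappa)\le n/(2\kappa)$. Optimizing over $\kappa$ gives
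$$\mathbb E_\varepsilon\sup_E\sum_i\varepsilon_i\|(W^0+E)\tilde x_i\|\le B\sqrt{\pi n}.$$

Both $l$ and $a\mapsto\pm e^{-a^2}$ are 1-Lipschitz. Applying (F4) twice and summing over the $m$ representatives bounds the Rademacher sum of the loss class by $mB\sqrt{\pi n}$. The theorem follows from (F5) and $2\sqrt\pi<4$. □
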